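# Prediction Intervals without Stable Measurement Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-cost sensor is often used long after calibration, when both the outcome distribution and the sensor's response have changed. Unlabeled readings cannot generally separate these changes, so a common remedy is to assume that the sensor is stable. We ask whether sharing one outcome tilt across contexts can replace that assumption. The tilt and the target sensor are both unknown and nonparametric, and context affects the reading only through the outcome. For exponential-family sources with full-dimensional context variation, every informative sensor identifies the target if and only if the values of the sufficient statistic form a Sidon set. For Gaussian sources, an uncalibrated one-bit sensor therefore suffices when context varies the mean and the variance separately. The outcome change has an explicit formula, and predictive moments can be estimated at rate $m^{-1/2}$ from $m$ unlabeled inputs. For finitely valued readings under a Gaussian tail bound, we construct intervals with finite-sample coverage and excess length $O((\log m)^{-1/2})$. This rate cannot be improved even when the sensor is known and stable.

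## 1. Introduction

An air-quality station reports higher readings than it did a year ago. Pollution may have increased, or the sensor may have aged. The two explanations call for different predictions of the concentration $Y$, and only the reading $Z$ and a context $C$ are available to distinguish them.

Choi (2026a) settles this ambiguity by assuming that the distribution of $Z$ given $(Y,C)$ is unchanged. Section 2.4 of that paper shows why some assumption is needed: a change in the outcome and a change in the sensor can produce identical target inputs. Section 3.4 studies sharing one outcome correction across contexts as a way to reduce estimation error. The experiments report year-over-year coverage of $0.491$ at nominal level $0.90$, with sensor change among the possible causes.

We connect these two parts of the analysis. *If the outcome tilt is shared across contexts, is measurement stability still needed?* The answer depends on how context acts on the outcome. If context moves only a Gaussian mean, the readings do not even locate the outcome. If it moves the mean and the variance separately, they determine the entire target distribution. The target sensor may be unrelated to the source sensor, nonmonotone, and binary.

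Earlier identification results restrict the sensor or the form of the shift. Sparse joint shift preserves a conditional distribution of the inputs (Chen et al., 2022). Other approaches allow location-scale changes of that distribution (Zhang et al., 2013), finite-dimensional joint tilts (Maity et al., 2023; Choi, 2026b), or factorized density ratios (Tasche, 2026). Hu and Schennach (2008) recover unknown measurement mechanisms from three conditionally independent variables, using injective measurement operators and a known centering. Adams et al. (2019) use one underreported binary measurement and a parametric link.

The closest model is that of Khemakhem et al. (2020), where a latent variable follows a conditional exponential family with an unknown base measure. They allow unknown natural parameters, require an injective response with additive noise of fixed distribution, and identify the latent variable up to transformations. Here the source supplies the natural parameters, the sensor is an arbitrary Markov kernel, and the outcome is identified on its original scale. For known Gaussian noise, intervals with asymptotic marginal coverage are studied by Armstrong et al. (2022), Kim and Sen (2026), and Xie (2026). Our intervals have finite-sample coverage with an unknown sensor.

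The results fall into three groups. Established techniques are credited where they are used.

1. **Identification with an unknown sensor.** We characterize the exponential families for which every informative sensor identifies the target, and give the Gaussian correction in closed form (Propositions 1–3).

2. **Parametric estimation of the correction.** Predictive moments are estimable at rate $m^{-1/2}$, with no smoothness assumption on the tilt or the sensor (Proposition 4).

3. **Coverage and optimal length.** We obtain finite-sample coverage and the minimax rate for excess length. Knowing the sensor does not improve this rate, while removing the tail bound can force unbounded intervals (Propositions 5–7).

## 2. Shared tilt models and identification

We first state the model and determine when the target inputs identify it. We then make the Gaussian correction explicit and describe contexts for which recovery is impossible.

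### 2.1 Prediction data and the shared tilt model

Let the outcome take values in a Borel set $\mathcal Y\subseteq\mathbb R$, and let the reading take values in a standard Borel space $\mathcal Z$ with at least two points. The source outcome distribution is known and has the form

$$
p(y\mid c)\propto h(y)\exp\{\theta(c)^\top t(y)\}, \tag{1}
$$

where $t:\mathcal Y\to\mathbb R^d$ is Borel and injective. The target has arbitrary context frequencies and satisfies

$$
q(y\mid c)\propto p(y\mid c)e^{g(y)},\qquad Z\mid Y=y,C=c\sim k(\cdot\mid y).
$$

Both $g$ and $k$ are unknown. Such a tilt arises from selection on the outcome followed by any reweighting of contexts. For a Gaussian source with variance $v_c$, the tilt $g(y)=\beta y$ changes the mean by $\beta v_c$. With equal variances, this is the shared mean change of Choi (2026a).

Context enters only through $\theta(C)$, so we write $\theta$ for the context and $Q_\theta$ for its target distribution. We combine the unknowns into one measure, $M(dy,dz)=h(y)e^{g(y)}dy\,k(dz\mid y)$, and also allow this measure to have no density.

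**Definition 1 (Shared tilt model).** A target $Q$ belongs to the model if there is a measure $M$ such that, for $Q_\theta$-almost every $\theta$,

$$
Q(dy,dz\mid\theta)=\frac{e^{\theta^\top t(y)}M(dy,dz)}{B(\theta)},\qquad
0<B(\theta)=\int e^{\theta^\top t(y)}dM<\infty. \tag{2}
$$

Its sensor is *informative* if $Y$ and $Z$ are dependent.

We have thus exchanged stability for two assumptions: the tilt is shared, and context does not act directly on the sensor. If a variable such as humidity affects the sensor or the tilt, the identification results apply conditionally on that variable, using the remaining context.

For a set $A$ of readings, write

$$
\nu_A=M(\cdot\times A),\qquad \nu=\nu_{\mathcal Z},\qquad
F_A(\theta)=\int e^{\theta^\top t}d\nu_A,\qquad s_A=F_A/B.
$$

The target inputs $X=(\theta,Z)$ reveal $s_A(\theta)=Q(Z\in A\mid\theta)$, a ratio of two unknown Laplace transforms.

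### 2.2 Marginal matching and identification

The set $t(\mathcal Y)$ is a *Sidon set* if

$$
t(y_1)+t(y_2)=t(y_3)+t(y_4)\quad\Longrightarrow\quad\{y_1,y_2\}=\{y_3,y_4\}. \tag{3}
$$

Equivalently, the sufficient statistic of two observations determines both, up to order.

**Proposition 1 (Identification without measurement stability).** *Fix a context distribution with a Lebesgue density on $\mathbb R^d$. The following are equivalent.*

1. *Condition (3) holds.*
2. *Every target in the model with an informative sensor is the only target in the model with its input distribution.*

The proof begins with the cross-multiplication used in blind channel identification (Xu et al., 1995). A finite-dimensional analogue of the problem is blind gain calibration (Balzano and Nowak, 2007).

*Proof.* Assume (3), and let $M$ and $M'$ give the same input distribution, with $M$ informative. For every $A$,

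$$
F_AB'=BF_A'
$$

on a set of positive Lebesgue measure. The convex set where $B$ and $B'$ are finite therefore has nonempty interior. Its boundary is null, so analyticity extends the identity to that interior. After moving the origin to an interior point and rescaling, we may take $M$ and $M'$ to be probability measures.

By uniqueness of Laplace transforms, $\nu_A\otimes\nu'$ and $\nu\otimes\nu_A'$ have the same image under $(y,y')\mapsto t(y)+t(y')$. By (3), this map is injective on $\{y\le y'\}$, so its inverse there is Borel by the Lusin–Souslin theorem. Thus $f(y)f(y')$ is a Borel function of $t(y)+t(y')$ for every bounded Borel $f$, and

$$
\nu_A(f)\,\nu'(f)=\nu(f)\,\nu_A'(f). \tag{4}
$$

Apply (4) to $1+xf$ and compare the constant and linear terms in $x$. This gives $\nu_A(1)=\nu_A'(1)=:p_A$ and

$$
\kappa_A(f):=\nu_A(f)-p_A\nu(f)=\nu_A'(f)-p_A\nu'(f). \tag{5}
$$

Substituting (5) into (4) yields $\kappa_A(f)\{\nu'(f)-\nu(f)\}=0$ for every $f$. If a product of two linear functionals vanishes identically, one of them is zero. Since the sensor is informative, $\kappa_A\ne0$ for some $A$. Hence $\nu=\nu'$, and (5) gives $\nu_A=\nu'_A$ for every $A$.

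Conversely, suppose $y_1,\ldots,y_4$ violate (3). Injectivity gives $y_1\notin\{y_3,y_4\}$. Label two readings $0$ and $1$, and take

$$
M=\delta_{(y_1,1)}+\delta_{(y_3,0)},\qquad M'=\delta_{(y_4,1)}+\delta_{(y_2,0)}.
$$

These give distinct informative targets. Under both, the log odds of $Z=1$ are $\theta^\top\{t(y_1)-t(y_3)\}$. ∎

The graph of a strictly convex or strictly concave function is a Sidon set. Identification therefore holds for the two-parameter Gaussian, lognormal, gamma, inverse Gaussian, and beta families. Condition (3) fails for every continuous scalar statistic on an interval.

The proposition also identifies the target sensor. Within this model, whether the sensor has remained stable is determined by the source distribution and the unlabeled target inputs.

### 2.3 The Gaussian correction and predictive adjustment

From now on, let the source outcome in context $c$ be $\mathcal N(\mu_c,v_c)$. Then $t(y)=(y,y^2)$ and $\theta=(\mu/v,-1/(2v))$. Write $\partial_i=\partial/\partial\theta_i$ and $\eta(\theta)=\mathbb E_Q(Y\mid\theta)$.

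**Proposition 2 (Explicit outcome correction).** *Let $s=s_A$ be nonconstant. On the interior of $\{B<\infty\}$, we have $\partial_1s\ne0$ almost everywhere and*

$$
\partial_2s-\partial_1^2s=2\eta\,\partial_1s. \tag{6}
$$

*Given $\theta$ and $Z\in A$, the outcome has mean $\eta+\partial_1\log s$ and variance $\partial_1\eta+\partial_1^2\log s$. In the coordinates $(\mu,v)$, almost everywhere,*

$$
\mathbb E_Q(Y\mid\mu,v)-\mu
=v\,\frac{\partial_vs-\tfrac12\partial_\mu^2s}{\partial_\mu s}. \tag{7}
$$

Without an outcome change, $s$ solves the heat equation $\partial_vs=\frac12\partial_\mu^2s$, whatever the sensor does. The outcome change is read from its failure to solve that equation. The calculation combines Doob's transform with Tweedie's formula (Efron, 2011). Bal and Uhlmann (2013) similarly recover coefficients of elliptic equations from ratios of solutions.

For example, suppose $g(y)=\beta y$ and the sensor reports whether $Y+\varepsilon>b$, where $\varepsilon\sim\mathcal N(0,\tau^2)$. Then

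$$
s=\Phi\left(\frac{\mu+\beta v-b}{\sqrt{v+\tau^2}}\right).
$$

Formula (7) returns $\beta v$. The unknown threshold and noise level cancel.

### 2.4 What context variation rules out

The next result shows that variation along a line is insufficient, even for targets with densities.

**Proposition 3 (Collinear contexts).** *Suppose all pairs $(\mu_c,v_c)$ lie on a line. For every target $Q$ in the model, there are targets $Q_R$ in the model with the same input distribution such that $|Y|\to\infty$ in probability as $R\to\infty$. If $Y$ has a density under $Q$, it has one under each $Q_R$.*

This covers equal variances, equal means, and any design with two contexts. The ambiguity example of Choi (2026a), which uses the same source outcome distribution in every context, is also collinear.

## 3. Estimation error, calibration, and interval length

We now pass from identification to finite samples. We estimate the correction, calibrate intervals without target outcomes, and compare their length with what a known sensor would allow.

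### 3.1 Estimation by marginal matching

Suppose the reading has $J\ge2$ possible values. Binning a continuous reading preserves (2), and the oracle below then uses the same bins. Fix a compact convex set $\Omega\subset\mathbb R\times(-\infty,0)$ containing the contexts, and a closed square $S\subseteq\Omega$.

For fixed $\rho,D>0$, let $\mathcal M$ contain the measures with $0<B<\infty$ on $\Omega$ and

$$
\mathbb E_M(e^{\rho Y^2}\mid\theta)\le D\qquad(\theta\in\Omega). \tag{8}
$$

This places no restriction on the sensor, and it is all we need for coverage.

For accuracy, fix $a>0$. Call $\theta_0\in S$ *regular* for $M$ if its distance from the boundary of $S$ is at least $a$ and $\max_z|\partial_1s_z(\theta_0)|\ge a$. We use the following conditions.

- **(A1)** $Q_\theta$ is at least $a$ times Lebesgue measure on $S$.
- **(A2)** $M$ has a regular context.
- **(A3)** For every $\theta\in\Omega$, the outcome has a conditional density bounded by $1/a$.

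For an informative sensor, Proposition 2 shows that almost every point of $S$ is regular for some $a$. Our procedures do not use $a$. Positive constants $K$ and $\gamma$ may change between occurrences and depend only on $(\Omega,S,J,\rho,D,a)$ and the miscoverage level $\alpha\in(0,1)$.

We compare reading probabilities in the weak norm

$$
\|s-s'\|_*=\max_z\sup\left\{\Big|\int\chi\,(s_z-s_z')\Big|:
\chi\in C_c^\infty(S^\circ),\ \|\chi\|_{C^2}\le1\right\}.
$$

**Lemma 1 (Stability of the inverse map).** *Let $M,M'\in\mathcal M$, let $\theta_0$ be regular for $M$, and suppose $\|s-s'\|_*\le\epsilon$. Fix a reading $z$.*

1. *For each integer $k\ge0$, the values of $\mathbb E(Y^k\mathbf1\{Z=z\}\mid\theta_0)$ under $M$ and $M'$ differ by at most $K_k\epsilon$.*
2. *Let $0<\epsilon\le1/2$ and $\theta\in\Omega$. The difference $\Delta(\omega)$ between the two values of $\mathbb E(e^{i\omega Y}\mathbf1\{Z=z\}\mid\theta)$ satisfies*
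$$
|\Delta(0)|\le K\epsilon^\gamma,\qquad
|\Delta(\omega)-\Delta(0)|\le K\epsilon^\gamma|\omega|e^{K\omega^2}.
$$
3. *If in addition $M$ satisfies (A3), the two probabilities of $\{Y\in I,Z=z\}$ given $\theta$ differ by at most $K/\sqrt{\log(1/\epsilon)}$, for every interval $I$.*

Although (6) involves two derivatives of $s$, part 1 loses no power of $\epsilon$. The reason is that the error can be expressed through solutions of the heat equation, whose derivatives are controlled by local averages.

Let $(\theta_j,Z_j)_{j\le m}$ be independent target inputs. Assign each point of $S$ to its nearest $\theta_j$, breaking ties by index, and let $w_j$ be the area assigned to $j$. For a candidate $M'$, define

$$
T(M')^2=\sum_z\sum_{i,j\le m}w_iw_je^{-|\theta_i-\theta_j|}r_{iz}r_{jz},
\qquad r_{jz}=\mathbf1\{Z_j=z\}-s'_z(\theta_j). \tag{9}
$$

This is a kernel form of marginal matching, as in Zhang et al. (2013). The area weights avoid estimating the context density. Choose $\widehat M\in\mathcal M$ with $T(\widehat M)\le\inf_{\mathcal M}T+1/m$, and write $\widehat s_z$ for its reading probabilities.

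**Proposition 4 (Parametric rate for predictive moments).** *Let $M\in\mathcal M$, assume (A1), and let $\theta_0$ be regular. For every $k\ge0$ and every $z$,*

$$
\mathbb E\left[\Big\{\mathbb E_{\widehat M}(Y^k\mathbf1\{Z=z\}\mid\theta_0)
-\mathbb E_M(Y^k\mathbf1\{Z=z\}\mid\theta_0)\Big\}^2\right]\le\frac{K_k}{m}.
$$

Summing over $z$ estimates the outcome mean change at rate $m^{-1/2}$. Taking ratios gives the same rate, in probability, for the predictive mean and variance at every reading of positive probability. These are the quantities in the adjusted score of Choi (2026a).

### 3.2 Calibration from unlabeled contexts

Use the first $m$ of $2m$ independent target inputs for fitting. Let $\mathcal J$ index the other $m$ contexts together with the test context $\theta_*$. Put $R_m=\lceil\log m\rceil$, and let $\mathcal I_m$ contain the closed intervals with endpoints in $m^{-1}\mathbb Z\cap[-R_m,R_m]$.

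**Algorithm 1 (Prediction with an unknown sensor).**

1. Form
$$
\widehat{\mathcal M}=\{\widehat M\}\cup\Big\{M'\in\mathcal M:T(M')^2\le\sqrt m\sum_{j\le m}w_j^2\Big\}.
$$
2. Choose intervals $I_{jz}\in\mathcal I_m$ to minimize $\sum_{j\in\mathcal J}\sum_z\widehat s_z(\theta_j)|I_{jz}|$, subject to
$$
\inf_{M'\in\widehat{\mathcal M}}\frac1{m+1}\sum_{j\in\mathcal J}\sum_z
\mathbb P_{M'}(Y\in I_{jz},Z=z\mid\theta_j)\ge1-\alpha+m^{-1/2}. \tag{10}
$$
Choose uniformly among minimizers. If (10) is infeasible, set every $I_{jz}=\mathbb R$.
3. Return $\widehat I=I_{*,Z_*}$.

The construction combines conformal exchangeability (Vovk et al., 2005) with protection over a confidence set (Berger and Boos, 1994). The latter is used for mixing distributions by Ignatiadis and Wager (2022) and for label-shift weights by Li et al. (2026). We make no claim about the algorithm's running time.

Our benchmark knows both the target distribution and its sensor:

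$$
L^*(Q)=\inf\big\{\mathbb E_Q|I(X)|:\ Q\{Y\in I(X)\}\ge1-\alpha\big\},
$$

where the interval rules may be randomized.

**Proposition 5 (Finite-sample coverage and oracle length).**

1. *For every $m\ge2$, every $M\in\mathcal M$, and every context distribution on $\Omega$,*
$$
\mathbb P(Y_*\in\widehat I)\ge1-\alpha.
$$
2. *Under (A1)–(A3), for $m\ge K$,*
$$
\mathbb E|\widehat I|\le L^*(Q)+\frac K{\sqrt{\log m}}.
$$
3. *Replace $\mathcal M$ throughout by its subclass satisfying $|\mathbb E_M(e^{i\omega Y}\mathbf1\{Z=z\}\mid\theta)|\le De^{-\rho\omega^2}$ for all $\omega,z,\theta$. Then part 1 holds, and the excess length in part 2 is at most $Km^{-\gamma}$.*

For suitable constants, the subclass in part 3 contains any Gaussian target observed through a binned linear Gaussian sensor with unknown offset, gain, and positive noise variance.

### 3.3 Comparison with a known stable sensor

The logarithmic rate is already unavoidable under the stable measurement model. The proof uses oscillating perturbations, as in deconvolution lower bounds (Fan, 1991).

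**Proposition 6 (Stability does not improve the rate).** *Let contexts be uniform on $\Omega$. Let $Z$ record the cell containing $\lambda Y+\varepsilon$ in a fixed partition of $\mathbb R$ into $J$ nondegenerate intervals, where $\varepsilon\sim\mathcal N(0,\tau^2)$ and $\lambda,\tau>0$ are known. There is $c>0$ such that, for all large $m$, two shared tilts with $1/2\le e^g\le3/2$ give targets $Q_\pm$ with the following property. Every procedure using $2m$ unlabeled inputs and having coverage at least $1-\alpha$ under both satisfies*

$$
\mathbb E_{Q_+}|\widehat I|\ge L^*(Q_+)+\frac c{\sqrt{\log m}}.
$$

*Both targets satisfy (8) and (A1)–(A3) with constants independent of $m$.*

For sufficiently small $\rho,a$ and large $D$, the minimax excess length is therefore of order $(\log m)^{-1/2}$, whether this sensor is known or the sensor is entirely unknown.

### 3.4 Why a tail bound is needed

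Identification alone does not yield bounded valid intervals. The following obstruction is in the spirit of Bahadur and Savage (1956), although here the alternatives move all of the outcome mass.

**Proposition 7 (Unbounded intervals without a tail bound).** *Let $Z\in\{0,1\}$, let $Q_\theta$ have a density on $\Omega$, and let $Q$ satisfy (8), with $Q(Z=1\mid Y=y)$ nondecreasing. Suppose a procedure has coverage at least $1-\alpha$ for every target in Definition 1 with this context distribution. At every sample size, its interval is unbounded with probability at least $1-\alpha$ under $Q$.*

## 4. Conclusion

Sharing an outcome tilt across contexts can replace measurement stability. For exponential-family sources with full-dimensional context variation, the exact condition is that the sufficient statistic of a pair determines the pair. In the Gaussian case, the correction is explicit, its moments are estimable at the parametric rate, and valid intervals attain the minimax length rate available with a known stable sensor.

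The analysis takes the source outcome model as known and requires context variation that does not act directly on the sensor. We have not tested these assumptions on data. Estimated source models, dependent observations, and efficient computation remain open.

## Appendix A. Proofs

The remaining proofs appear in the order of the statements.

### A.1 Proof of Proposition 2 (explicit outcome correction)

Differentiating under the integral gives

$$
\partial_2F_A=\partial_1^2F_A,\qquad \partial_2B=\partial_1^2B,\qquad \eta=\partial_1B/B.
$$

Substituting $F_A=sB$ proves (6). If the analytic function $\partial_1s$ vanished on a set of positive measure, it would vanish identically. Equation (6) would then make $s$ constant.

The conditional mean and variance are $\partial_1\log F_A$ and $\partial_1^2\log F_A$, which gives the stated expressions.

Finally, $s=f/b$, where $f=\int\phi_{\mu,v}\,d\nu_A$, $b=\int\phi_{\mu,v}\,d\nu$, and $\phi_{\mu,v}$ is the normal density. Both $f$ and $b$ solve $\partial_v=\frac12\partial_\mu^2$, so

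$$
\partial_vs-\tfrac12\partial_\mu^2s=(\partial_\mu s)\,\partial_\mu\log b.
$$

Since $\partial_\mu\log b=(\eta-\mu)/v$, this proves (7). ∎

### A.2 Proof of Proposition 3 (collinear contexts)

If $v_c$ is constant, put $\Psi_R(y)=y+R$. Then $\theta_2$ is constant and

$$
\theta^\top\{t(\Psi_R(y))-t(y)\}=(\theta_1R+\theta_2R^2)+2\theta_2Ry.
$$

Otherwise the line is $\mu=y_0+\beta v$, or equivalently $\theta_1+2y_0\theta_2=\beta$. Put

$$
\Psi_R(y)=y_0+\operatorname{sgn}(y-y_0)\sqrt{(y-y_0)^2+R},
$$

with $\operatorname{sgn}(0)=1$. Then

$$
\theta^\top\{t(\Psi_R(y))-t(y)\}=\theta_2R+\beta\{\Psi_R(y)-y\}.
$$

In both cases the difference is a function of $\theta$ plus a function of $y$. The first is absorbed into $B$ and the second into $M$. Hence the distribution $Q_R$ of $(\theta,\Psi_R(Y),Z)$ satisfies (2). Its inputs are unchanged and $|\Psi_R(Y)|\to\infty$. Each map is a diffeomorphism on at most two open intervals covering $\mathbb R$ up to a point, so it preserves the existence of a density. ∎

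### A.3 Proof of Lemma 1 (stability of the inverse map)

*Uniform bounds.* Rescale so that $B(\theta_0)=B'(\theta_0)=1$. By (8), $\nabla\log B=\mathbb E\{(Y,Y^2)\mid\theta\}$ is bounded on the convex set $\Omega$. Thus $1/K\le B\le K$ there.

Put $r_0=\min(1,\rho/2)$. For $\theta\in\Omega$ and $\zeta\in\mathbb C^2$ with $|\zeta|_\infty\le r_0$,

$$
|F_z(\theta+\zeta)|\le B(\theta)\,\mathbb E(e^{|Y|+\rho Y^2/2}\mid\theta)\le K.
$$

The functions $F_z$ are holomorphic on this neighborhood of $\Omega$. Cauchy's estimates therefore bound all derivatives of any fixed order of $F_z$, $B$, $1/B$, $s_z$, and $\eta$ on $\Omega$, uniformly over $\mathcal M$.

Choose a reading $z_0$ and an open, axis-parallel square $U\subset S$ centered at $\theta_0$ such that $|\partial_1s_{z_0}|\ge a/2$ on $U$. Its side can be a fixed constant smaller than $r_0/2$. Let $V$ be the concentric square with half that side.

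Call a function $f$ *weakly small* if, for some fixed $k$,

$$
\Big|\int\chi f\Big|\le K\epsilon\|\chi\|_{C^k}\qquad(\chi\in C_c^\infty(U)).
$$

This property is preserved by sums, by differentiation, and by multiplication by functions whose derivatives of each order are uniformly bounded. Each $e_z=s_z'-s_z$ is weakly small by assumption.

*The ratio of normalizers.* Put $u=B'/B$. Subtracting (6) for the two measures gives

$$
2(\eta'-\eta)\,\partial_1s_{z_0}
=\partial_2e_{z_0}-\partial_1^2e_{z_0}-2\eta'\partial_1e_{z_0}.
$$

Thus $\eta'-\eta$ is weakly small, and so is $\partial_1u=(\eta'-\eta)u$. The calculation leading to (6) also gives

$$
\partial_2u=\partial_1^2u+2\eta\,\partial_1u.
$$

Hence $\partial_2u$ is weakly small.

Fix $\psi=\psi_1(\theta_1)\psi_2(\theta_2)\in C_c^\infty(U)$, with each factor integrating to one, and put $\bar u=\int\psi u$. For $\chi\in C_c^\infty(U)$, let $\bar\chi(\theta_2)=\int\chi\,d\theta_1$ and define

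$$
\begin{aligned}
\chi_1&=\int_{-\infty}^{\theta_1}\{\chi(x,\theta_2)-\psi_1(x)\bar\chi(\theta_2)\}\,dx,\\
\chi_2&=\psi_1(\theta_1)\int_{-\infty}^{\theta_2}\Big\{\bar\chi(x)-\psi_2(x)\int\chi\Big\}\,dx.
\end{aligned}
$$

Both belong to $C_c^\infty(U)$ and have $C^k$ norm at most $K_k\|\chi\|_{C^k}$. Since $\partial_1\chi_1+\partial_2\chi_2=\chi-\psi\int\chi$,

$$
\int\chi\,(u-\bar u)=-\int(\chi_1\partial_1u+\chi_2\partial_2u).
$$

Therefore $u-\bar u$ is weakly small. So is

$$
G_z:=F_z'-\bar uF_z=B'e_z+(u-\bar u)F_z.
$$

*From weak to pointwise bounds.* The function $G_z$ solves $\mathcal LG_z=0$, where $\mathcal L=\partial_2-\partial_1^2$. The fundamental solution

$$
\Gamma(\theta)=(4\pi\theta_2)^{-1/2}e^{-\theta_1^2/(4\theta_2)}\mathbf1\{\theta_2>0\}
$$

is smooth away from the origin. Choose a smooth cutoff $\varphi$, equal to one near the origin, with $\overline V-\operatorname{supp}\varphi\subset U$. Then $\mathcal L(\varphi\Gamma)=\delta_0-\chi_0$ for a fixed smooth $\chi_0$ supported in $\operatorname{supp}\varphi$. On $V$,

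$$
G_z-\chi_0*G_z=(\varphi\Gamma)*\mathcal LG_z=0.
$$

Consequently $|\partial_1^kG_z|=|(\partial_1^k\chi_0)*G_z|\le K_k\epsilon$ on $V$. Summing $G_z(\theta_0)$ over $z$ gives $|1-\bar u|\le K\epsilon$. Hence

$$
\sup_V|\partial_1^k(F_z'-F_z)|\le K_k\epsilon. \tag{11}
$$

At $\theta_0$, this is part 1.

*Extension to all contexts.* We use the following form of the two-constants theorem (Ransford, 1995, Section 4.3). Fix a bounded planar domain, a nondegenerate segment in it, and a compact subset. There is $\gamma>0$ such that a holomorphic function bounded by $1$ on the domain and by $\epsilon\le1$ on the segment is bounded by $\epsilon^\gamma$ on the compact subset.

Apply this to $F_z'-F_z$, using (11), in each coordinate in turn. We obtain the bound $K\epsilon^\gamma$ on the complex bidisc of radius $r_0/2$ about $\theta_0$.

Now put $r=r_0/4$ and fix $\theta\in\Omega$ and $|\zeta|_\infty\le r$. By convexity of $\Omega$, the function

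$$
w\longmapsto(F_z'-F_z)\{\theta_0+\zeta+w(\theta-\theta_0)\}
$$

is holomorphic and bounded on a fixed neighborhood of $[0,1]$. It is at most $K\epsilon^\gamma$ on a fixed segment about zero. Another application, with a smaller $\gamma$, gives $|(F_z'-F_z)(\theta+\zeta)|\le K\epsilon^\gamma$.

It follows that

$$
G(\zeta)=\frac{F_z'(\theta+\zeta)}{B'(\theta)}-\frac{F_z(\theta+\zeta)}{B(\theta)}
$$

is at most $K\epsilon^\gamma$ in modulus for $|\zeta|_\infty\le r$. Since $\partial_1^{2k}G=\partial_2^kG$, Cauchy's estimates give

$$
|\partial_1^{2k}G(0)|+|\partial_1^{2k+1}G(0)|\le K\epsilon^\gamma k!\,r^{-k}.
$$

By (8), $\Delta(\omega)=G(i\omega,0)$ is entire. Summing its Taylor series and using $k!/(2k)!\le1/k!$ proves part 2.

*Interval probabilities.* Esseen's inequality (Petrov, 1975, Chapter V) states that, if one of two probability distributions has density at most $b$, their Kolmogorov distance is at most an absolute constant times

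$$
\int_{-W}^W\frac{|\widehat\pi'(\omega)-\widehat\pi(\omega)|}{|\omega|}\,d\omega+\frac bW
\qquad(W>0),
$$

where $\widehat\pi,\widehat\pi'$ are their characteristic functions. Apply it to

$$
\pi=\mathbb P_M(Y\in\cdot\,,Z=z\mid\theta)+\{1-s_z(\theta)\}\mathcal N(0,1)
$$

and its counterpart $\pi'$. By (A3), $\pi$ has density at most $1/a+1$. The characteristic functions differ by $\Delta(\omega)-\Delta(0)e^{-\omega^2/2}$. Part 2 therefore bounds the distance by

$$
K\epsilon^\gamma We^{KW^2}+K/W.
$$

Take $W^2$ to be a sufficiently small multiple of $\log(1/\epsilon)$. Removing the added normal components costs at most $|\Delta(0)|$, which proves part 3. ∎

### A.4 Proof of Proposition 4 (parametric rate)

Let $d(\theta)=\min_{j\le m}|\theta-\theta_j|$ and $H^2=\int_Sd(\theta)^2\,d\theta$. Among planar sets of area $w$, a centered disc minimizes the integral of squared distance from a given point. That minimum is $w^2/(2\pi)$, so $\sum_jw_j^2\le2\pi H^2$.

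Given the contexts, the residuals in (9) at the true $M$ are centered and independent across $j$. Thus

$$
\mathbb E\{T(M)^2\mid\theta_1,\ldots,\theta_m\}\le\sum_jw_j^2\le2\pi H^2. \tag{12}
$$

Under (A1), a disc of radius $x\le\operatorname{diam}\Omega$ centered in $S$ has probability at least $x^2/K$. Hence $\mathbb P\{d(\theta)>x\}\le e^{-mx^2/K}$ for $\theta\in S$, and

$$
\mathbb EH^2\le K/m. \tag{13}
$$

Take a test function $\chi$ from the definition of $\|\cdot\|_*$, extended by zero. In two dimensions,

$$
e^{-|\theta|}=\frac1{2\pi}\int e^{i\xi^\top\theta}(1+|\xi|^2)^{-3/2}d\xi.
$$

Fourier inversion and Cauchy–Schwarz give, for every candidate $M'$,

$$
\Big|\sum_jw_j\chi(\theta_j)r_{jz}\Big|
\le K\,T(M')\Big\{\int|\widehat\chi(\xi)|^2(1+|\xi|^2)^{3/2}d\xi\Big\}^{1/2}
\le K\,T(M').
$$

The last step uses Plancherel's identity and $\|\chi\|_{C^2}\le1$.

The function $\chi(s'_z-s_z)$ is uniformly Lipschitz on $\Omega$. Its integral therefore differs from its weighted sum by at most $K\int_Sd\le KH$. It follows that

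$$
\|s'-s\|_*\le K\{T(M')+T(M)+H\}\qquad(M'\in\mathcal M). \tag{14}
$$

Since $T(\widehat M)\le T(M)+1/m$, equations (12)–(14) give $\mathbb E\|\widehat s-s\|_*^2\le K/m$. Part 1 of Lemma 1 completes the proof. ∎

A measurable $\widehat M$ can be chosen from a countable subfamily whose reading probabilities are dense in the uniform norm. After normalization at one context, $\mathcal M$ is a Borel set of probability measures, so the infimum in (10) is universally measurable.

### A.5 Proof of Proposition 5 (coverage and oracle length)

*Coverage.* If $m^{-1/2}>\alpha$, the algorithm returns $\mathbb R$. Otherwise, let $E_1$ be the event $T(M)^2\le\sqrt m\sum_jw_j^2$. By (12) and Markov's inequality, $\mathbb P(E_1)\ge1-m^{-1/2}$.

Condition on the fitting sample. The pairs $(\theta_j,(I_{jz})_z)$, $j\in\mathcal J$, are exchangeable, and their construction does not use $(Y_*,Z_*)$. The conditional coverage is therefore the conditional expectation of

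$$
\frac1{m+1}\sum_{j\in\mathcal J}\sum_z\mathbb P_M(Y\in I_{jz},Z=z\mid\theta_j).
$$

On $E_1$, this is at least $1-\alpha+m^{-1/2}$. Coverage is thus at least $(1-m^{-1/2})(1-\alpha+m^{-1/2})\ge1-\alpha$.

*The cost of extra coverage.* Fix $R$ with $De^{-\rho R^2}\le\alpha/2$. Suppose a rule has coverage at least $p$, where $p\le1-\alpha$. For $0<x\le\alpha/2$, replace its output by $[-R,R]$ with probability $2x/\alpha$. The resulting rule has

$$
\text{coverage at least }p+x,\qquad\text{added expected length at most }4Rx/\alpha. \tag{15}
$$

*Length.* For large $m$, the array with every entry $[-R_m,R_m]$ is feasible by (8). Hence $|\widehat I|\le2R_m$.

Let $E_2=E_1\cap\{H\le m^{-3/8}\}$. By (13), $\mathbb P(E_2^c)\le Km^{-1/4}$. On $E_2$, equation (14) gives $\|s'-s\|_*\le Km^{-1/8}$ for every $M'\in\widehat{\mathcal M}$. By Lemma 1, uniformly over these measures, $\theta\in\Omega$, $z$, and $I\in\mathcal I_m$,

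$$
|s_z'(\theta)-s_z(\theta)|\le Km^{-\gamma},\qquad
|(\mathbb P_{M'}-\mathbb P_M)(Y\in I,Z=z\mid\theta)|\le\epsilon_m, \tag{16}
$$

with $\epsilon_m=K/\sqrt{\log m}$.

Start from a rule with coverage at least $1-\alpha$ and expected length at most $L^*(Q)+1/m$. Apply (15), intersect its intervals with $[-R_m,R_m]$, and round outward to the grid, replacing an empty interval by $\{0\}$. Truncation loses at most $De^{-\rho R_m^2}\le1/m$ in coverage. We obtain a randomized rule $I^\circ$ with values in $\mathcal I_m$ and

$$
Q(Y\in I^\circ)\ge1-\alpha+J\epsilon_m+2m^{-1/4},\qquad
\mathbb E|I^\circ|\le L^*(Q)+K(\epsilon_m+m^{-1/4}).
$$

Apply $I^\circ$ at the contexts in $\mathcal J$, using independent randomizations. Its conditional coverages are independent, identically distributed, and in $[0,1]$. By Chebyshev's inequality, their average falls more than $m^{-1/4}$ below its mean with probability at most $m^{-1/2}$. Outside that event, (16) makes this array feasible whenever $E_2$ holds.

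The chosen array then has no larger fitted average length. By (16), fitted and true average lengths of any array differ by at most $Km^{-\gamma}R_m$. Exchangeability identifies the expected true average length of the chosen array with $\mathbb E|\widehat I|$. Bounding the length by $2R_m$ on the exceptional events gives

$$
\mathbb E|\widehat I|\le L^*(Q)+K\epsilon_m+K(m^{-\gamma}+m^{-1/4})R_m. \tag{17}
$$

This proves part 2.

*The smaller class.* The coverage argument is unchanged. Under the assumption of part 3, Lemma 1 gives

$$
|\Delta(\omega)|\le\min\{K\epsilon^\gamma e^{K\omega^2},\,2De^{-\rho\omega^2}\}
\le K\epsilon^{\gamma'}e^{-\rho\omega^2/2}
$$

for some $\gamma'>0$, by taking a weighted geometric mean. Fourier inversion bounds the difference of the corresponding densities by $K\epsilon^{\gamma'}$. Thus (16) holds with $\epsilon_m=Km^{-\gamma'/8}R_m$, and (17) proves part 3. ∎

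### A.6 Proof of Proposition 6 (known stable sensor)

Constants in this proof may also depend on the sensor. Let $Q_0$ be the untilted target, and let $f_x$ be its outcome density given $X=x$. This density is a mixture of normal densities with variances at least

$$
\sigma^2=\min_\Omega\frac{v\tau^2}{\lambda^2v+\tau^2}>0.
$$

Hence $f_x$, $|f_x'|$, and $\int|f_x''|$ are uniformly bounded. Put $\omega=2\sqrt{\log m}/\sigma$, so that $|\mathbb E_0(\cos\omega Y\mid X)|\le m^{-2}$. The tilts $e^{g_\pm(y)}=1\pm\frac12\cos\omega y$ satisfy, uniformly,

$$
\frac{dQ_\pm}{dQ_0}=\Big(1\pm\tfrac12\cos\omega y\Big)\{1+O(m^{-2})\},\qquad
\frac{dQ_{\pm,X}}{dQ_{0,X}}=1+O(m^{-2}). \tag{18}
$$

The conditional outcome densities are at most three times the source densities, which gives (8) and (A3). Condition (A1) holds by construction. For the highest bin,

$$
\partial_1s_z=\operatorname{Cov}(Y,\mathbf1\{Z=z\}\mid\theta).
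$$

At the center of $S$, this converges to its positive value under $Q_0$ by the Riemann–Lebesgue lemma. Thus (A2) holds.

*Length of a valid procedure.* Average the two distributions of the unlabeled sample and the test pair. By (18), this average has density $1+O(1/m)$ relative to the corresponding distribution under $Q_0$. A procedure valid under both targets therefore has $Q_0$-coverage at least $1-\alpha-K/m$.

Regard its sample as randomization. By (15), its expected length under $Q_0$ is at least $L^*(Q_0)-K/m$. The second part of (18) then gives

$$
\mathbb E_{Q_+}|\widehat I|\ge L^*(Q_0)-K/m. \tag{19}
$$

*Length of the oracle.* Each $f_x$ is proportional to a normal density times a normal interval probability, so it is analytic and log-concave. By the Neyman–Pearson lemma, an optimal rule for $Q_0$ is

$$
\{y:f_x(y)\ge b\}=[l(x),u(x)],
$$

possibly empty, where $b>0$ gives coverage $1-\alpha$. Choose $\ell>0$ so small that $E=\{x:u(x)-l(x)\ge\ell\}$ has probability $p>0$ and $Q_0(0<u-l<\ell)\le p/4$.

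On $E$, randomly round $l$ to a neighboring point $l'$ of the lattice $\{\sin\omega y=-1\}$, with mean $l$. Similarly round $u-1/(2\omega)$ to a point $u'$ of $\{\sin\omega y=1\}$, preserving its mean. For large $m$, we have $l'<u'$. Leave the other intervals unchanged. Expected length under $Q_0$ decreases by $p/(2\omega)$.

Two integrations by parts give, uniformly over intervals,

$$
\int_l^uf_x(y)\cos\omega y\,dy
=\frac{f_x(u)\sin\omega u-f_x(l)\sin\omega l}{\omega}+O(\omega^{-2}).
$$

We use this to evaluate the integral of $f_x(y)(1+\frac12\cos\omega y)$ over the new interval, up to errors $O(\omega^{-2})$. Recall that $f_x(l)=f_x(u)=b$.

On $E$, shortening loses $b/(2\omega)$ in expectation, and the cosine term gains $b/\omega$. On the remaining nondegenerate intervals, the cosine term loses at most $b/\omega$. By (18), coverage under $Q_+$ is at least

$$
1-\alpha+\frac{pb}{4\omega}-O(\omega^{-2})\ge1-\alpha
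$$

for large $m$. Hence $L^*(Q_+)\le L^*(Q_0)-p/(2\omega)+O(m^{-2})$. Together with (19), this proves the result. ∎

### A.7 Proof of Proposition 7 (unbounded intervals)

By (8), $s(\theta)=Q(Z=1\mid\theta)$ extends continuously to the smallest axis-parallel rectangle containing $\Omega$. It is nondecreasing in $\theta_1$, since $\partial_1s=\operatorname{Cov}(Y,Z\mid\theta)\ge0$.

Divide the range of $\theta_2$ into $N$ equal intervals with endpoints $b_0<\cdots<b_N$. Take independent thresholds $\xi_1,\ldots,\xi_N$ such that $\mathbb P(\xi_k<x)=s(x,b_k)$ throughout the range of $\theta_1$, placing the remaining mass outside that range.

For fixed thresholds and $L>0$, let $M_L$ put mass

$$
\exp\Big\{-L^2\sum_{i=1}^{k-1}b_i\mp L\sqrt k\,\xi_k\Big\}
$$

at $y=\pm L\sqrt k$, for $1\le k\le N$, with reading $Z=\mathbf1\{y>0\}$. Given $\theta$, these atoms have probabilities proportional to

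$$
\exp\Big\{L^2\Big(k\theta_2-\sum_{i=1}^{k-1}b_i\Big)\pm L\sqrt k\,(\theta_1-\xi_k)\Big\}.
$$

If $b_{k-1}<\theta_2<b_k$, the coefficient of $L^2$ is uniquely maximized at $k$. As $L\to\infty$, the input distribution therefore converges in total variation to the one with $Z=\mathbf1\{\theta_1>\xi_k\}$ on strip $k$.

Under $M_L$, we have $|Y|\ge L$. Validity gives $\mathbb P_{M_L}\{\widehat I\not\subset(-R,R)\}\ge1-\alpha$ whenever $L\ge R$. Let $L\to\infty$ and then $R\to\infty$. Under the limiting input distribution, $\widehat I$ is unbounded with probability at least $1-\alpha$.

Now average over the thresholds. As $N\to\infty$, the sample and test contexts lie in distinct strips with probability tending to one. Given such contexts, the readings are independent Bernoulli variables with means $s(\theta_1,b_k)$. By uniform continuity of $s$, the averaged distribution of all inputs converges in total variation to their distribution under $Q$. The probability bound passes to this limit. ∎
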